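# On variance reduction for stochastic normalized gradient descent under one-sided smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of stochastic normalized gradient descent (SNGD) needs only a quadratic upper bound on the loss. Variance reduction improves its $\mathcal O(1/\epsilon^4)$ computation complexity to $\mathcal O(1/\epsilon^3)$, but relies on Lipschitz sample gradients. We ask what is possible when each sample loss satisfies the upper bound alone, so that its gradient may change arbitrarily fast. The answer depends on the dimension $d$. With upper curvature $L$, initial gap $\Delta$ and gradient noise bounded by $\sigma$, a new method, dyadic SNGD, finds an $\epsilon$-stationary point with
$$\frac{\sigma^2}{\epsilon^2}+\frac{\sigma L\Delta}{\epsilon^3}\min\Big\{\sqrt d,\frac\sigma\epsilon\Big\}$$
gradient computations, up to a squared logarithm. We prove a matching lower bound for all randomized gradient methods once $d$ and $\sigma/\epsilon$ exceed polylogarithmic thresholds. Thus the exponent 3 is attainable in every fixed dimension, whereas plain SNGD is optimal when $d\ge\sigma^2/\epsilon^2$.

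**Keywords** non-convex problems, normalized gradient, one-sided smoothness, variance reduction, computation complexity

## 1 Introduction

Consider the learning problem
$$\min_{w\in\mathbb R^d}F(w):=\mathrm E[f(w;a)],\tag{1}$$
with parameter $w$, random sample $a$ and non-convex loss $f$. Stochastic gradient descent reaches $\mathrm E\|\nabla F(w)\|\le\epsilon$ with $\mathcal O(1/\epsilon^4)$ gradient computations [2]. Zhao, Xie and Li [1] proved the same rate for SNGD [3], which moves a fixed distance against a mini-batch gradient. They compared it with SPIDER-SFO [4], whose rate is $\mathcal O(1/\epsilon^3)$.

That comparison involves two notions of smoothness. Definition 1 of [1] is a quadratic upper bound, whereas the theorem of [4] assumes that the sample gradients are Lipschitz in mean square. The difference matters. Take
$$f(w;a)=\tfrac L2w^2-a\sigma\sqrt{w^2+\delta^2},$$
with $a$ uniform on $\{0,1\}$. Each loss has curvature at most $L$. Yet $f'(\delta;a)-f'(-\delta;a)$ has variance $\sigma^2/2$, however small $\delta$ is. The variance estimate behind SPIDER-SFO [1, Eq. (15)] therefore does not follow from the upper bound.

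Such losses arise whenever a latent variable is minimized out, as in clustering, because minimization preserves upper curvature bounds but not lower ones. It is natural to ask whether any method can beat SNGD on them. Our contributions are the following.

- We propose dyadic SNGD (D-SNGD), which needs $\tilde{\mathcal O}(\sqrt d/\epsilon^3)$ gradient computations under bounded noise. No continuity of the sample gradients is used.
- We prove a lower bound that matches this up to a squared logarithm, jointly in $d,L,\Delta,\sigma$ and $\epsilon$. In particular, no dimension-free improvement on SNGD is possible.
- We show that the batch sizes of D-SNGD need not depend on the learning rate, so the stagewise schedules of [1] remain available.

## 2 Preliminary and related work

### 2.1 Preliminary

All norms are Euclidean, and $C,C_0$ are absolute constants. For an integer $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $\pi(t)=t-2^{\nu(t)}$. Thus $\pi$ erases the lowest nonzero binary digit.

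**Definition 1.** A differentiable function $\phi$ is *upper $L$-smooth* if, for all $w,w'$,
$$\phi(w')\le\phi(w)+\langle\nabla\phi(w),w'-w\rangle+\tfrac L2\|w'-w\|^2 .$$

This is the property called $L$-smoothness in [1]. It says that $\frac L2\|w\|^2-\phi(w)$ is convex.

**Assumption 1.** Every $f(\cdot;a)$ is upper $L$-smooth, $F$ is finite, $\nabla F=\mathrm E\nabla f(\cdot;a)$, and $F(0)-\inf F\le\Delta$. Moreover, $\|\nabla f(w;a)-\nabla F(w)\|\le\sigma$ for all $w,a$.

An algorithm accesses independent samples $a_1,a_2,\dots$ only through *gradient computations*: it chooses $w$ and $i$ and receives $\nabla f(w;a_i)$. It may be randomized and adaptive, and it may reuse samples. Let $\mathcal N$ be the smallest number of gradient computations with which some algorithm outputs $\bar w$ satisfying $\mathrm E\|\nabla F(\bar w)\|\le\epsilon$ on every problem in $\mathbb R^d$ obeying Assumption 1. We compare $\mathcal N$ with
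$$Q=\frac{\sigma^2}{\epsilon^2}+\frac{\sigma L\Delta}{\epsilon^3}\min\Big\{\sqrt d,\frac\sigma\epsilon\Big\}.\tag{2}$$

### 2.2 Related work

Recursive gradient estimators [4–6] give the rate $1/\epsilon^3$ when sample gradients are Lipschitz. In sufficiently high dimension, this rate is optimal under the mean-square Lipschitz condition, and $1/\epsilon^4$ is optimal when only $F$ is smooth [7]. The latter result imposes no curvature bound on individual samples.

Separate upper and lower curvature constants appear in [8, 9], where both must be finite. Our problem is also a stochastic difference-of-convex program [10, 11]. We know of no rate below $1/\epsilon^4$ in that literature without a continuity assumption on the sampled gradients. For general Lipschitz losses, [12] finds a small average of gradients within distance $\delta$ at cost $\mathcal O(1/(\delta\epsilon^3))$. At the natural radius $\delta=\epsilon/L$, this is again $1/\epsilon^4$.

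Several of our ingredients come from earlier work. Nested and binary-tree gradient estimators appear in [6, 13, 14], for Lipschitz gradients. Levy [15] added random perturbations to normalized steps in order to escape saddle points. Our lower bound follows the chain-and-simulation approach of [7, 16]. It also uses a hidden descending path, as in [17, 18], and weakly biased signs, as in [19]. To our knowledge, the variation bound in Lemma 1, the construction in Section 4 and the rate (2) are new.

## 3 Convergence of dyadic SNGD

D-SNGD is given in Algorithm 1, with the convention $0/\|0\|=0$. It estimates gradient differences over dyadic time intervals, with a batch proportional to the length of the interval. In addition, each step is random with probability one half.

> **Algorithm 1** D-SNGD
>
> Input: $w_0$, learning rate $\alpha>0$, integers $b,T\ge1$ and $J\ge0$.
>
> For $t=0,\dots,T-1$:
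> 1. If $2^J$ divides $t$, let $\mu_t$ be the average of $\nabla f(w_t;a)$ over $2^Jb$ fresh samples.
> 2. Otherwise, let $\mu_t$ be $\mu_{\pi(t)}$ plus the average of $\nabla f(w_t;a)-\nabla f(w_{\pi(t)};a)$ over $2^{\nu(t)}b$ fresh samples.
> 3. Toss a fair coin. On heads, set $z_t=-\mu_t/\|\mu_t\|$. On tails, draw $z_t$ uniformly from $\{\pm1/\sqrt d\}^d$.
> 4. Set $w_{t+1}=w_t+\alpha z_t$.
>
> Return $\bar w$, drawn uniformly from $w_0,\dots,w_{T-1}$.

Let $h_a(w)=\frac L2\|w\|^2-f(w;a)$, which is convex. Write $\mathrm E_a$ for expectation over a sample independent of the run, and define
$$D_t(a)=h_a(w_{t+1})-h_a(w_t)-\langle\nabla h_a(w_t),w_{t+1}-w_t\rangle\ge0,$$
$$D_t=\mathrm E_aD_t(a),\qquad M_t=\mathrm E_a\|\nabla h_a(w_t)-\nabla h_a(w_{t-1})\|.$$
The quantity $D_t$ is the slack in the descent inequality:
$$D_t=F(w_t)-F(w_{t+1})+\alpha\langle\nabla F(w_t),z_t\rangle+\tfrac{L\alpha^2}{2}\|z_t\|^2.\tag{3}$$
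The iterates stay in a fixed ball, so all expectations below are finite.

The slack is usually discarded. With random steps, it controls the total variation of the sample gradients along the run.

**Lemma 1.** Under Assumption 1,
$$\sum_{t=1}^{T-1}\mathrm EM_t\le\frac{14\sqrt d}{\alpha}\sum_{t=0}^{T-1}\mathrm ED_t .$$

*Proof.* Fix $a$ and let $p=\nabla h_a(w_t)-\nabla h_a(w_{t-1})$. Expanding the definitions gives
$$D_{t-1}(a)+D_t(a)+\alpha\langle p,z_t\rangle=h_a(w_{t+1})-h_a(w_{t-1})-\langle\nabla h_a(w_{t-1}),w_{t+1}-w_{t-1}\rangle .$$
The right side is nonnegative by convexity. Hence
$$D_{t-1}(a)+D_t(a)\ge\alpha\max\{0,-\langle p,z_t\rangle\}.$$

The vector $p$ is determined before $z_t$ is drawn. Conditional on the past and on tails, $Y=\langle p,z_t\rangle$ is symmetric, with $\mathrm EY^2=\|p\|^2/d$ and $\mathrm EY^4\le3(\mathrm EY^2)^2$. Hölder's inequality $\mathrm EY^2\le(\mathrm E|Y|)^{2/3}(\mathrm EY^4)^{1/3}$ gives $\mathrm E|Y|\ge\|p\|/\sqrt{3d}$. Therefore
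$$\mathrm E[D_{t-1}(a)+D_t(a)]\ge\frac{\alpha\,\mathrm E\|p\|}{4\sqrt{3d}}\ge\frac{\alpha\,\mathrm E\|p\|}{7\sqrt d}.$$
Integrate over $a$ and sum over $t$. ∎

Lemma 1 controls only first moments. The dyadic estimator turns it into a bound on the squared error.

**Lemma 2.** Under Assumption 1, the errors $e_t=\mu_t-\nabla F(w_t)$ satisfy
$$\sum_{t=0}^{T-1}\mathrm E\|e_t\|^2\le\frac{T\sigma^2}{2^Jb}+\frac{2J\sigma}{b}\sum_{t=1}^{T-1}\mathrm EM_t .$$

*Proof.* If $2^J$ divides $t$, then $\mathrm E\|e_t\|^2\le\sigma^2/(2^Jb)$. Otherwise, put
$$X_a=\nabla h_a(w_t)-\nabla h_a(w_{\pi(t)}),\qquad V_t=\mathrm E_a\|X_a-\mathrm E_aX_a\|^2 .$$
The samples at step $t$ are fresh, so $e_t-e_{\pi(t)}$ has conditional mean zero and
$$\mathrm E\|e_t\|^2=\mathrm E\|e_{\pi(t)}\|^2+\frac{\mathrm EV_t}{2^{\nu(t)}b}.$$
Unroll this recursion until it reaches a multiple of $2^J$. The term with index $t$ occurs in $\mathrm E\|e_{t'}\|^2$ exactly when $t\le t'<t+2^{\nu(t)}$. Thus
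$$\sum_{t<T}\mathrm E\|e_t\|^2\le\frac{T\sigma^2}{2^Jb}+\frac1b\sum_{t<T,\ 2^J\nmid t}\mathrm EV_t .$$
Since $\|X_a-\mathrm E_aX_a\|\le2\sigma$,
$$V_t=\mathrm E_a\langle X_a-\mathrm E_aX_a,X_a\rangle\le2\sigma\,\mathrm E_a\|X_a\|\le2\sigma\sum_{\pi(t)<i\le t}M_i .\tag{4}$$
For each of the $J$ possible values of $\nu(t)$, the intervals $(\pi(t),t]$ are disjoint. Each $M_i$ is therefore counted at most $J$ times. ∎

Combining the two lemmas gives the convergence result.

**Theorem 1.** Suppose Assumption 1 holds, $2^Jb\ge\sigma^2/\epsilon^2$ and $b\ge14J\sqrt d\,\sigma/\epsilon$. Then, for every $\alpha>0$,
$$\mathrm E\|\nabla F(\bar w)\|\le\frac{2\,\mathrm E[F(w_0)-F(w_T)]}{\alpha T}+L\alpha+2\epsilon .\tag{5}$$
The algorithm makes at most $2^Jb+(2J+1)Tb$ gradient computations.

*Proof.* On heads, as in [1, Lemma 1],
$$\langle\nabla F(w_t),z_t\rangle\le-\|\mu_t\|+\|e_t\|\le-\|\nabla F(w_t)\|+2\|e_t\|.$$
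On tails, this inner product has conditional mean zero. Summing (3) over $t<T$ yields
$$\sum_t\mathrm ED_t+\frac\alpha2\sum_t\mathrm E\|\nabla F(w_t)\|\le\mathrm E[F(w_0)-F(w_T)]+\frac{TL\alpha^2}{2}+\alpha\sum_t\mathrm E\|e_t\| .$$
By $\|e_t\|\le\epsilon/2+\|e_t\|^2/(2\epsilon)$ and Lemmas 1 and 2,
$$\alpha\sum_t\mathrm E\|e_t\|\le\alpha T\epsilon+\frac{14J\sqrt d\,\sigma}{b\epsilon}\sum_t\mathrm ED_t\le\alpha T\epsilon+\sum_t\mathrm ED_t .$$
The slack terms cancel, and (5) follows.

Step 1 costs $\lceil T/2^J\rceil2^Jb\le(T+2^J)b$ in total. For each $j<J$, at most $T/2^j$ indices have $\nu(t)=j$, and each costs $2^{j+1}b$. ∎

**Corollary 1.** If $\epsilon\le\sigma$ and $\epsilon^2\le L\Delta$, then
$$\mathcal N\le CQ\log^2\Big(2+\frac{\sigma}{\epsilon\sqrt d}\Big).$$

*Proof.* Take $w_0=0$, $\alpha=\epsilon/L$ and $T=\lceil2L\Delta/\epsilon^2\rceil$, so that (5) is at most $4\epsilon$. If $\sigma\le\epsilon\sqrt d$, use $J=0$ and $b=\lceil\sigma^2/\epsilon^2\rceil$. Otherwise, put
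$$J_0=\lceil\log_2(\sigma/(\epsilon\sqrt d))\rceil,\qquad b=\lceil14J_0\sqrt d\,\sigma/\epsilon\rceil,$$
and take the least $J\ge0$ with $2^Jb\ge\sigma^2/\epsilon^2$. Then $J\le J_0$ and $2^Jb\le\max\{b,2\sigma^2/\epsilon^2\}$. Apply Theorem 1, and finally replace $\epsilon$ by $\epsilon/4$. ∎

**Remark 1.** The proofs remain valid if $\nabla f(w;a)$ is any measurable choice of vector satisfying the inequality in Definition 1, with $\nabla F$ its mean. An example is the truncated $k$-means loss $\frac12\min\{r^2,\min_j\|w^{(j)}-a\|^2\}$, whose gradient is discontinuous. It has $L=1$ and $\sigma=2r$ for every data distribution.

**Remark 2.** Suppose the noise has only a bounded $p$-th moment $\sigma^p$, where $p>2$. Splitting at $\|X_a-\mathrm E_aX_a\|=\tau$ replaces (4) by
$$V_t\le2\tau\,\mathrm E_a\|X_a\|+(2\sigma)^p\tau^{2-p}.$$
Choose $\tau^{p-1}=(2\sigma)^p/(\epsilon\sqrt d)$, $J\ge1$, $b\ge14J\sqrt d\,\tau/\epsilon$ and $2^Jb\ge\sigma^2/\epsilon^2$. The new term adds at most $T\epsilon^2$ in Lemma 2, so (5) holds with $3\epsilon$ in place of $2\epsilon$. In fixed dimension the complexity is $\tilde{\mathcal O}(\epsilon^{-3-1/(p-1)})$, which is still below $1/\epsilon^4$.

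## 4 Optimality of dyadic SNGD

The hard objective is a chain of bowls joined by descending ramps. The entrance to each ramp lies in a hidden direction that the noise reveals slowly. To fit a long chain into few dimensions, each bowl is concealed by an earlier, slightly flatter one.

### 4.1 The hard problems

Fix integers $K\ge2$, $m\ge16$, $n\ge1$ and a real number $R\ge1$. Write $w=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $\ell=\lceil\log_2(K+1)\rceil$. For $1\le k\le K$, draw independent uniform vectors
$$u_k\in\{\pm1/\sqrt n\}^n,\qquad\theta_k\in\{\pm1/\sqrt m\}^m .$$
Starting from $c_0=0$, $\kappa_0=1$ and $v_0=0$, define
$$\rho_k=512\cdot2^{\nu(k)/2},\quad c_k=c_{\pi(k)}+\rho_ku_k,\quad\kappa_k=\kappa_{\pi(k)}+\frac1\ell,\quad v_k=v_{k-1}+21\rho_k .$$
Then $1\le\kappa_k\le2$, and
$$\|c_k-c_{k-1}\|\le3.5\rho_k,\qquad v_k-v_{\pi(k)}\le\rho_k^2/8,\qquad v_K\le CK.\tag{6}$$

For the first inequality, iterating $\pi$ leads from $k-1$ to $\pi(k)$ through indices with $\nu=0,\dots,\nu(k)-1$. Hence $\|c_{k-1}-c_{\pi(k)}\|\le\rho_k/(\sqrt2-1)$. For the second, the interval $(\pi(k),k)$ contains $2^{\nu(k)-j-1}$ integers with $\nu=j$ for each $j<\nu(k)$, so
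$$\sum_{\pi(k)<i\le k}\rho_i\le3\cdot512\cdot2^{\nu(k)}.$$
Summing this estimate along $K,\pi(K),\dots$ gives the third.

**Bowls and ramps.** Let $\gamma_k(\lambda)=(1-\lambda)(c_{k-1},\theta_k)+\lambda(c_k,0)$. The *pieces* are the bowls $B_0,\dots,B_K$ and the ramps $A_1,\dots,A_K$:
$$B_k(w)=\frac{\kappa_k}{2}\|x-c_k\|^2+\frac12\|y\|^2-v_k,$$
$$A_k(w)=\min_{0\le\lambda\le1}\Big\{\frac{625}{2}\|w-\gamma_k(\lambda)\|^2-20\rho_k\lambda\Big\}-v_{k-1}.$$
The minimizing $\lambda$ is unique and continuous in $w$, and $\nabla A_k(w)=625(w-\gamma_k(\lambda))$. Every piece is continuously differentiable and upper 625-smooth. A piece is *dominated* at $w$ if its value there exceeds that of another piece by at least $1/4$.

Give each piece $\phi$ an independent offset $\omega_\phi$, uniform on $[0,1/8]$. For a number $\delta\in(0,1/8]$ chosen later, put
$$\Phi(w)=\mathrm E_U\min_\phi\{\phi(w)+\omega_\phi+\delta U_\phi\},$$
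where the $U_\phi$ are independent and uniform on $[0,1]$.

As a function of the piece values, this expression is concave and continuously differentiable. Its partial derivatives are the probabilities that the respective pieces attain the minimum. Hence $\Phi$ is continuously differentiable and upper 625-smooth. If one value $\phi(w)+\omega_\phi$ is more than $\delta$ below all the others, then $\nabla\Phi(w)=\nabla\phi(w)$.

**The noise.** Let $H(t)=t^2/2$ for $|t|\le3$, and $H(t)=3|t|-9/2$ otherwise. Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$ that equals 1 for $\|x\|\le4$ and 0 for $\|x\|\ge6$, with $\|\nabla\chi\|\le1$ and $\|\nabla^2\chi\|\le C$. For $j\in\{1,\dots,m\}$ and $s\in\{\pm1\}^K$, define
$$g_{j,s}(w)=H\Big(\sqrt m\,y_j+\sum_{k=1}^Ks_k\chi(x-c_{k-1})\Big).\tag{7}$$
Let $\bar g$ be the uniform average of all these functions.

A sample is a pair $a=(j,s)$. The index $j$ is uniform. Given $j$, the signs $s_k$ are independent, with means $\sqrt m\,\theta_{k,j}/R=\pm1/R$. The loss is
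$$f(w;a)=\Phi(w)+R\,[\bar g(w)-g_{j,s}(w)].$$
Call the instance $(u,\theta,\omega)$ *regular* if the centres $c_k$ are at mutual distance at least 256. The bumps in (7) then have disjoint supports.

**Lemma 3.** A regular instance satisfies Assumption 1 with $L=C_0R$, $\Delta=C_0K$ and $\sigma=9R\sqrt m$, where $C_0\ge1$.

*Proof.* Let $Y$ and $Y'$ be the arguments of $H$ in (7) at $w$ and $w'$. The first-order Taylor remainder of $g_{j,s}$ equals
$$[H(Y')-H(Y)-H'(Y)(Y'-Y)]+H'(Y)[Y'-Y-\langle\nabla Y,w'-w\rangle].$$
The first term lies between 0 and $m(y_j'-y_j)^2+\|x'-x\|^2$. The second has absolute value at most $C\|w'-w\|^2$. Thus $-g_{j,s}$ is upper $C$-smooth. Averaging over $j$ removes the factor $m$, so $\bar g$ is also upper $C$-smooth. This gives the value of $L$.

The value of $\sigma$ follows from $\|\nabla g_{j,s}\|\le3\sqrt{m+1}$.

Finally, $F=\Phi-\Psi$, where $\Psi$ vanishes outside the bumps. On the bump around $c_{k-1}$, writing $\chi=\chi(x-c_{k-1})$,
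$$\Psi(w)=\frac1{2\sqrt m}\sum_{j=1}^m\theta_{k,j}\big[H(\sqrt m\,y_j+\chi)-H(\sqrt m\,y_j-\chi)\big].\tag{8}$$
We have $|\Psi|\le3$, $\Phi(0)\le1$ and $\Phi\ge-v_K$. The value of $\Delta$ follows from (6). ∎

The next lemma shows that only the last bowl can supply a small gradient.

**Lemma 4.** In a regular instance, suppose a piece $\phi\ne B_K$ is not dominated at $w$. Then $\|\nabla\phi(w)-\nabla\Psi(w)\|\ge1/150$.

*Proof.* Equation (8) gives $\|\nabla_x\Psi\|\le3$ and $\|\nabla_y\Psi\|\le1$.

First let $\phi=A_k$. Its minimizing $\lambda$ is less than 1, since otherwise $A_k(w)\ge B_k(w)+\rho_k$. The right derivative in $\lambda$ is therefore nonnegative, which means
$$-\langle\nabla A_k(w),\gamma_k'\rangle\ge20\rho_k .$$
By (6), $\|\gamma_k'\|\le4\rho_k$. So $\|\nabla A_k(w)\|\ge5$, and the claim follows.

Now let $\phi=B_{k-1}$ with $k\le K$. If $\|x-c_{k-1}\|\ge4$, the $x$-part of $\nabla\phi-\nabla\Psi$ has norm at least 1. Otherwise $\chi=1$ nearby. The $x$-part is then $\kappa_{k-1}(x-c_{k-1})$. The $y_j$-part is $y_j-\psi_j\theta_{k,j}$, where $\psi_j\in[0,1]$, and $\psi_j=1$ if $|y_j|\le2/\sqrt m$. For larger $|y_j|$,
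$$|y_j-\psi_j\theta_{k,j}|\ge|y_j|-1/\sqrt m\ge|y_j-\theta_{k,j}|/3 .$$
Thus $\|\nabla\phi-\nabla\Psi\|\ge\|w-\gamma_k(0)\|/3$. If $\|w-\gamma_k(0)\|$ were at most $1/50$, we would have
$$B_{k-1}(w)-A_k(w)\ge\tfrac12(49/50)^2-\tfrac18>\tfrac14,$$
and $\phi$ would be dominated. ∎

### 4.2 The lower bound

Let $\Pi_{x,k}$ be the orthogonal projection onto the span of $x-c_{k-1}$ and $x-c_{\pi(k)}$, and put $\eta=1/\sqrt{8\ell}$. We say that $w$ *misses* $k$ if
$$\text{(a)}\ \ \|\Pi_{x,k}u_k\|\le\eta\qquad\text{and}\qquad\text{(b)}\ \ \langle y,\theta_k\rangle\le\|y\|/2 .$$

**Lemma 5.** Condition (a) implies $\|x-c_k\|\ge256$. If $w$ misses $k$, then both $A_k$ and $B_k$ are dominated at $w$.

*Proof.* The $x$-part of $w-\gamma_k(\lambda)$ is
$$(1-\lambda)(x-c_{k-1})+\lambda(x-c_{\pi(k)})-\lambda\rho_ku_k .$$
By (a), its norm is at least $\lambda\rho_k\sqrt{1-\eta^2}\ge\lambda\rho_k/2$. Taking $\lambda=1$ proves the first claim.

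By (b), the $y$-part has norm at least $(1-\lambda)/2$. So $r=\|w-\gamma_k(\lambda)\|$ satisfies $\lambda\rho_k\le2r$, $1-\lambda\le2r$ and $r\ge1/4$. Using (6),
$$\|w-(c_{k-1},0)\|\le r+3.5\lambda\rho_k+(1-\lambda)\le10r,\qquad20\rho_k\lambda\le160r^2 .$$
At the minimizing $\lambda$, this gives
$$A_k(w)-B_{k-1}(w)\ge(312.5-160-100)r^2\ge1/4.$$

For the bowl, put $z=x-c_{\pi(k)}$. By (a) and (6),
$$B_k(w)-B_{\pi(k)}(w)\ge\frac{\|z\|^2}{2\ell}-2\eta\rho_k\|z\|+\frac{\rho_k^2}{2}-\frac{\rho_k^2}{8}\ge\Big(\frac38-2\ell\eta^2\Big)\rho_k^2=\frac{\rho_k^2}{8}.\qquad∎$$

We now show that each link of the chain costs on the order of $mR^2$ gradient computations.

**Lemma 6.** Let $N_0=\lfloor mR^2/16\rfloor$, and suppose that
$$K^2N_0\big(e^{-n/(32\ell)}+e^{-m/32}\big)\le1/64 .\tag{9}$$
For every algorithm making at most $(K-1)N_0$ gradient computations, there are $\delta$ and a regular instance on which $\mathrm E\|\nabla F(\bar w)\|\ge1/200$.

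*Proof.* Pad the run to exactly $(K-1)N_0$ queries. Divide them into consecutive phases $1,\dots,K-1$ of length $N_0$. Regard the output as the only point of phase $K$.

*A simulated run.* In phase $k$, modify the answers in two ways.

- Replace $\nabla\Phi(w)$ by the gradient of the piece minimizing $\phi(w)+\omega_\phi$ among pieces of index less than $k$. Break ties in a fixed order.
- Keep only the first $k$ terms of the sum in (7), both in $g_{j,s}$ and in $\bar g$.

This run does not depend on $\delta$. Through phase $k$, it uses $u_i$ and $\theta_i$ directly only for $i<k$, and it uses the signs $s_i$ only for $i\le k$.

Let $\mathcal E$ be the event that the instance is regular and that, for each $k$, every simulated point of phase $k$ misses every $i\ge k$.

*Condition (a).* For a point of phase $k\le i$, the projection $\Pi_{x,i}$ is independent of $u_i$ and has rank at most two. Hoeffding's inequality, applied to an orthonormal basis of its range, bounds the failure probability of (a) by
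$$4e^{-n\eta^2/4}=4e^{-n/(32\ell)}.$$
The same bound applies to $x=c_{i'}$ with $i'<i$. By Lemma 5, condition (a) for all these pairs implies regularity.

*Condition (b).* A point of phase $k<i$ is independent of $\theta_i$, and the output is independent of $\theta_K$. In these cases (b) fails with probability at most $e^{-m/8}$, again by Hoeffding's inequality.

It remains to treat $\theta_k$ during phase $k<K$. Condition on all randomness except $\theta_k$ and the $k$-th signs of the samples. Then $\theta_k$ is uniform. The points of the phase are determined by at most $N_0$ of these signs, read adaptively.

Let $\mathrm P_0$ be the law under which these signs are fair and independent of $\theta_k$. Under $\mathrm P_0$, some point of the phase violates (b) with probability at most $N_0e^{-m/8}$. The likelihood ratio $Z$ of the true law has one factor $1\pm s_k/R$ for each newly read sign. Under $\mathrm P_0$, each factor has conditional second moment $1+R^{-2}$. Hence
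$$\mathrm E_0Z^2\le(1+R^{-2})^{N_0}\le e^{m/16}.$$
By the Cauchy–Schwarz inequality, the true probability of a violation is at most $\sqrt{N_0}\,e^{-m/32}$.

There are at most $KN_0$ simulated points. A union bound and (9) give
$$\mathrm P(\mathcal E^c)\le8K^2N_0e^{-n/(32\ell)}+2K^2N_0e^{-m/32}\le1/8 .$$

*The choice of $\delta$.* Condition on everything except the offsets. The simulated answers depend on the offsets only through the selected pieces, so the run can visit only finitely many possible points. At any fixed point, the values $\phi(w)+\omega_\phi$ are almost surely distinct. Their smallest separation along the run, including the output, is therefore almost surely positive. Choose a deterministic $\delta$ that this separation exceeds with unconditional probability at least $7/8$.

*The true run.* With probability at least $3/4$, both this separation event and $\mathcal E$ hold. Consider then a point of phase $k$. By Lemma 5, all pieces of index at least $k$ are dominated there, and all omitted bumps vanish nearby. Since the offsets lie in $[0,1/8]$, a dominated piece cannot minimize $\phi(w)+\omega_\phi$. So the simulated answer is the true answer, and by induction the two runs coincide.

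At the output, $\nabla\Phi=\nabla\phi$ for an undominated piece $\phi\ne B_K$. Lemma 4 gives $\|\nabla F(\bar w)\|\ge1/150$. By averaging, this holds with probability at least $3/4$ on some fixed regular instance. ∎

**Theorem 2.** Let $\epsilon\le\sigma$, $8\epsilon^2\le L\Delta$ and $\Lambda=\log(\sigma L\Delta/\epsilon^3)$. There is an absolute constant $C$ such that, if $d\ge C\Lambda^2$ and $\sigma^2/\epsilon^2\ge C\Lambda$, then
$$\mathcal N\ge Q/C.$$

*Proof.* Put $\beta=400\epsilon$ and
$$m=\Big\lfloor\min\Big\{\frac d2,\frac{\sigma^2}{81\beta^2}\Big\}\Big\rfloor,\quad n=d-m,\quad R=\frac{\sigma}{9\beta\sqrt m},\quad K=\Big\lfloor\frac{L\Delta}{C_0^2\beta^2R}\Big\rfloor .$$
Then $R\ge1$, and $m\ge16$ if $C$ is large.

Suppose first that $K\ge2$. We have $K^2N_0\le e^{2\Lambda}$, $\ell=\mathcal O(\Lambda)$ and $n\ge d/2$. So (9) holds for large $C$.

Replace the loss by $\beta\tau f(w/\tau;a)$, where $\tau=C_0R\beta/L$. By Lemma 3, a rescaled regular instance satisfies Assumption 1 with the given $L,\Delta,\sigma$. By Lemma 6, any algorithm making at most $(K-1)N_0$ gradient computations has $\mathrm E\|\nabla F(\bar w)\|\ge\beta/200=2\epsilon$ on one such instance. This number of computations is at least a constant times each of
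$$mR^2\asymp\frac{\sigma^2}{\epsilon^2}\qquad\text{and}\qquad KmR^2\asymp\frac{\sqrt m\,\sigma L\Delta}{\epsilon^3}.$$
This proves the claim when $K\ge2$.

If $K<2$, then $Q=\mathcal O(\sigma^2/\epsilon^2)$. Take $f(w;a)=\frac L2\|w\|^2-\frac\sigma2aw_1$, where $a=\pm1$ has mean $8\epsilon/\sigma$ or $-8\epsilon/\sigma$. Both problems satisfy Assumption 1. An output whose first coordinate is zero or has the wrong sign has gradient norm at least $4\epsilon$. A successful algorithm therefore identifies the sign of the mean with probability at least $3/4$. The two sample laws have relative entropy $\mathcal O(\epsilon^2/\sigma^2)$, so Pinsker's inequality forces $\Omega(\sigma^2/\epsilon^2)$ samples. ∎

## 5 Comparison with SNGD and SPIDER-SFO

The table lists the leading terms, omitting logarithms and the additive term $\sigma^2/\epsilon^2$.

| Method | Smoothness required | Gradient computations |
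|---|---|---|
| SNGD [1] | Upper bound on $F$ | $\sigma^2L\Delta/\epsilon^4$ |
| SPIDER-SFO [4] | Mean-square Lipschitz sample gradients | $\sigma L\Delta/\epsilon^3$ |
| D-SNGD | Upper bound on each sample loss | $\min\{\sqrt d,\sigma/\epsilon\}\,\sigma L\Delta/\epsilon^3$ |

In the range of Theorem 2, giving up the lower curvature bound costs a factor $\min\{\sqrt d,\sigma/\epsilon\}$ in the leading term of SPIDER-SFO, up to logarithms. For $d\ge\sigma^2/\epsilon^2$, the bound of [1, Theorem 1] is optimal up to a constant, even if every sample loss satisfies its smoothness definition and samples can be reused. For $d$ well below this threshold, variance reduction still gives a polynomial gain.

Zhao, Xie and Li also note that a large learning rate inflates the variance of SPIDER-SFO. In Theorem 1, the accumulated error is paid for by the slack $D_t$, and the batch sizes involve neither $\alpha$ nor $L$. Running D-SNGD in stages with $\alpha_kT_k=S$ turns (5) into their stage inequality [1, Eq. (12)], up to a factor of two. Their stagewise bound [1, Theorem 3] thus carries over under its bounded-objective assumption, with the same factor.

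Two restrictions should be kept in mind. First, the earlier upper bounds need only bounded variance, whereas ours needs bounded noise or, with a weaker exponent, a moment above two. Theorem 2 applies under bounded variance as well, but we do not prove that it is tight there when $d\ll\sigma^2/\epsilon^2$. Second, Theorem 2 concerns algorithms that observe gradients and not function values.

## 6 Conclusion

We have determined, up to a squared logarithm, the computation complexity of finding stationary points when sample losses are smooth only from above and the noise is bounded. Random normalized steps convert rapid changes of the sample gradients into extra descent, and a dyadic estimator uses that descent to pay for its own error. The resulting factor $\sqrt d$ is unavoidable, and the advantage over SNGD ends near $d=\sigma^2/\epsilon^2$. The logarithmic gap and the case of bounded variance alone remain open.
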